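\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\MSD}{MSD}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Sharp Rates for Optimally Tuned MALA\\ on Rough Energy Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Metropolis Adjusted Langevin Algorithm (MALA) in a fixed dimension $n$, for potentials with a bounded oscillation of wavelength $\eps$. Plech\'a\v{c} and Simpson proved that, for separable cosine roughness, the spectral gap closes at step sizes $\sigma=\eps^\alpha$ with $\alpha<2/5$, and they asked what happens under optimal tuning. We prove that the gap closes uniformly in $\sigma$, with no separability assumption. Over their class of potentials, the sharp bound on the optimized gap is $\eps^{3/2}|\log\eps|^{3/4}$ for $n=1$, $\eps^2|\log\eps|^2$ for $n=2$, and $\eps^2$ for $n\geq3$. Under quadratic confinement we find its exact order for every smooth periodic roughness. We also explain two scalings seen in their experiments: for cosine roughness, the mean squared displacement peaks at $\sigma\asymp\sqrt\eps$ when $n\leq3$ and at $\sigma\asymp\eps$ when $n\geq5$.
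\end{abstract}

\noindent\textbf{Keywords.} Markov chain Monte Carlo, Metropolis adjusted Langevin, rough energy landscapes, spectral gap, optimal scaling

\smallskip
\noindent\textbf{AMS subject classifications.} 65C05, 65C40, 60J22

\section{Introduction}

This paper concerns the efficiency with which MALA samples a Boltzmann distribution
\begin{equation}\label{e:V}
\mu(dx)=\rho(x)\,dx\propto e^{-V(x)}dx,\qquad V(x)=V_0(x)+V_1(x,x/\eps),\qquad x\in\R^n,
\end{equation}
as $\eps\to0$. The potential $V_0$ is confining and $V_1$ is bounded. The inverse temperature is absorbed into $V$. From a state $x$, the algorithm proposes
\[
y=x-\tfrac{\sigma^2}{2}\nabla V(x)+\sigma\xi,\qquad \xi\sim N(0,I),
\]
and applies the Metropolis rule. The rough term changes the density by only a bounded factor, but it contributes a term of order $1/\eps$ to the gradient. We ask how much of the resulting loss can be recovered by tuning $\sigma$.

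Our sharp results are for periodic roughness, $V_1(x,u)=W(u)$. The basic example is
\begin{equation}\label{e:cos}
W(u)=\sum_{i=1}^nA_i\cos(u_i/\ell_i),\qquad A_i\neq0,\quad \ell_i>0.
\end{equation}

\subsection{Review of prior work}

The problem was posed by Plech\'a\v{c} and Simpson \cite{PS}. They showed that the spectral gap of a sampler with $\eps$-independent proposals changes by at most a constant factor when $V_1$ is added. Comparisons of that kind go back to Holley and Stroock \cite{HS}. Their main theorem on MALA \cite[Section~2.5]{PS} treats \eqref{e:cos} with $\sigma=\eps^\alpha$. It bounds the gap by a multiple of $\eps^{n(2\theta-\alpha)}$, where $2\alpha+\theta<1$, and so gives decay only for $\alpha<2/5$. Their simulations put the best step size outside this range, at $\sqrt\eps$ for $n=1$ and at $\eps$ for large $n$. Among the problems they left open are the collapse of the gap at the optimal step size, the non-separable case, and an explanation of the two scalings.

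Classical optimal scaling theory \cite{RR} lets $n\to\infty$ for a product of fixed smooth marginals. Vogrinc and Kendall \cite{VK} found anomalous exponents in that limit for marginals of low regularity. Livingstone and Zanella \cite{LZ} proved exponential decay of the gap when one length scale of the target shrinks while $\sigma$ is held fixed.

Cosine perturbations also serve as hard instances in log-concave sampling; see Chewi et al.\ \cite{Chewi}, Lee, Shen and Tian \cite{LST}, Wu, Schmidler and Chen \cite{WSC}, and Qin \cite{Qin}. These works pair a bound of order $\sigma^2$ for small steps with a set on which large steps are rejected, and we borrow that dichotomy in Section~\ref{s:quad}. Their potentials are convex and their rejections come from high dimension, so their results do not cover \eqref{e:V}. We know of no earlier bound for \eqref{e:V} that tends to zero uniformly in $\sigma$ at fixed $n$.

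\subsection{Measures of performance and assumptions}

Let $q(x,y)$ be the proposal density. In stationarity, accepted moves have the symmetric density
\[
J(x,y)=\min\{\rho(x)q(x,y),\,\rho(y)q(y,x)\}.
\]
The Dirichlet form, the spectral gap and the mean squared displacement are
\begin{gather*}
\cE(f)=\frac12\iint|f(y)-f(x)|^2J\,dx\,dy,\\
\Gap(\sigma)=\inf_{f}\frac{\cE(f)}{\Var_\mu f},\qquad
\MSD(\sigma)=\iint|y-x|^2J\,dx\,dy,
\end{gather*}
with the infimum over nonconstant $f\in L^2(\mu)$. In the terminology of \cite{PS}, MALA is globally robust with optimal $\sigma$ if $\sup_\sigma\Gap(\sigma)$ stays away from zero as $\eps\to0$. It is locally robust with optimal $\sigma$ if $\sup_\sigma\MSD(\sigma)$ does. The Barker acceptance rule replaces $J$ by a function between $J/2$ and $J$, so all of our results hold for it too.

Write $\mu_0(dx)=\rho_0(x)dx\propto e^{-V_0(x)}dx$. We use the following hypotheses.
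\begin{itemize}
\item[(H0)] $V_0\in C^1$, $V_0(x)\geq c|x|-C$ and $|\nabla V_0(x)|\leq C(1+|x|)^\delta$, for some $c,C,\delta>0$.
\item[(H1)] (H0) holds, $\nabla V_0$ is bounded, and $\mu_0$ satisfies a Poincar\'e inequality.
\item[(H2)] $V_0\in C^2$ agrees outside a compact set with some $U\in C^2(\R^n)$ satisfying $cI\leq\nabla^2U\leq CI$, where $c>0$.
\end{itemize}
Hypothesis (H0) is assumed throughout, and it covers every $V_0$ in the theorem of \cite{PS}. An example for (H1) is $V_0=\sqrt{1+|x|^2}$, since log-concave probability measures satisfy a Poincar\'e inequality \cite{Bobkov}. Hypothesis (H2) includes the harmonic potential and allows several wells.

The function $W$ is always $C^2$, nonconstant, and periodic with respect to a full rank lattice $\Lambda$ with fundamental parallelepiped $Y$. Let $P$ be the value of $\nabla W$ at a uniform point of $Y$, let $P'$ be an independent copy, and put $S=P+P'$. Define
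\begin{equation}\label{e:a}
a(t)=\P(|S|\leq1/t),\qquad D(H)=\sup_{0<t\leq H}t^2a(t).
\end{equation}
We abbreviate
\[
h=\sigma/\eps,\qquad L=\log(1/\eps),\qquad p(x)=\nabla W(x/\eps),\qquad \jb{z}=1+|z|.
\]
Statements involving $\eps$ hold for all sufficiently small $\eps$. The constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $n$, $V_0$, $V_1$ and on exponents named $N$. They never depend on $\eps$, $\sigma$ or a test function. In particular $\rho\asymp\rho_0$, and hence $\Var_\mu f\asymp\Var_{\mu_0}f$.

\subsection{Results on performance under optimal tuning}

We prove the following.
\begin{enumerate}[(i)]
\item For locally periodic roughness $V_1(x,x/\eps)$, separable or not, $\sup_\sigma\Gap(\sigma)\lesssim\eps$. No tuning makes MALA globally robust (Corollary~\ref{c:general}).

\item Under the hypotheses of \cite{PS}, the optimized gap is at most of order $\eps^{3/2}L^{3/4}$, $\eps^2L^2$ and $\eps^2$ for $n=1$, $n=2$ and $n\geq3$. All three rates are attained under (H1) (Theorem~\ref{t:cos}).

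\item Under (H2), $\sup_\sigma\Gap(\sigma)\asymp\eps^2D(\sqrt L)$ for every $W$ (Theorem~\ref{t:quad}).

\item For \eqref{e:cos}, the optimized MSD has order $\eps^{n/2}L^n$ when $n\leq4$ and $\eps^2$ when $n\geq5$. No tuning makes MALA locally robust, and the optimal scaling of $\sigma$ changes at dimension four (Theorem~\ref{t:msd}).
\end{enumerate}

Section~\ref{s:bounds} states these results and proves them, except for the lower bounds on the gap, which occupy Section~\ref{s:lower}. Section~\ref{s:disc} is a discussion. Two computations are deferred to the appendices.

\section{Bounds on performance}\label{s:bounds}

For a pair $(x,y)$, the noises that produce the forward and reverse proposals are
\[
\xi=\frac{y-x}{\sigma}+\frac\sigma2\nabla V(x),\qquad
\xi'=\frac{x-y}{\sigma}+\frac\sigma2\nabla V(y).
\]
Thus $q(x,y)=\sigma^{-n}\varphi(\xi)$ and $q(y,x)=\sigma^{-n}\varphi(\xi')$, where $\varphi$ is the standard Gaussian density. With $m(x)=x-\frac{\sigma^2}{4}\nabla V(x)$, addition and subtraction give
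\begin{equation}\label{e:ident}
\nabla V(x)+\nabla V(y)=\frac2\sigma(\xi+\xi'),\qquad m(y)-m(x)=\frac\sigma2(\xi-\xi').
\end{equation}
These relations restate the familiar description of MALA as one leapfrog step \cite{Neal}. We use them to find slowly varying observables. Both noises are typically of order one on an accepted move. A large gradient is therefore nearly reversed, and the midpoint $m$ barely moves, however long the jump is.

\subsection{A bound for all step sizes}

\begin{prop}\label{p:general}
Let $\mu\propto e^{-V}$ be any probability measure with $V\in C^1(\R^n)$ and $\int(|x|^2+|\nabla V|^2)d\mu<\infty$. For a unit vector $e$, put $s^2=\Var_\mu(e\cdot x)$ and $\tau^2=\Var_\mu|e\cdot\nabla V|$, and suppose $\tau>0$. Then, for every $\sigma>0$,
\[
\Gap(\sigma)\leq\min\Big\{\frac{2\sigma^2}{s^2},\frac{8}{\sigma^2\tau^2}\Big\}\leq\frac{4}{s\tau}.
\]
\end{prop}

\begin{proof}
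Since $J\leq\rho(x)q(x,y)$, we have $\iint(e\cdot\xi)^2J\leq1$. By symmetry the same holds for $\xi'$. Hence \eqref{e:ident} and the inequality $\big||u|-|v|\big|\leq|u+v|$ give
\[
\cE(|e\cdot\nabla V|)\leq8/\sigma^2,\qquad \cE(e\cdot m)\leq\sigma^2/2.
\]
The first estimate yields $\Gap(\sigma)\leq8/(\sigma\tau)^2$. Integration by parts shows that $e\cdot x$ and $e\cdot\nabla V$ have covariance one, so
\begin{equation}\label{e:varm}
\Var_\mu(e\cdot m)\geq s^2-\sigma^2/2.
\end{equation}
If $\sigma\leq s$, this gives $\Gap(\sigma)\leq\sigma^2/s^2$. Otherwise $\Gap(\sigma)\leq2\leq2\sigma^2/s^2$. Finally, the minimum of the two bounds is at most their geometric mean.
\end{proof}

\begin{cor}\label{c:general}
Let $V_1(x,u)$ be $C^1$, bounded together with its first derivatives, and $\Lambda$-periodic in $u$, with $\nabla_uV_1\not\equiv0$. Then, for every $\sigma>0$,
\[
\Gap(\sigma)\lesssim\min\{\sigma^2,\eps^2/\sigma^2\}\leq\eps.
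\]
\end{cor}

\begin{proof}
Choose $e$ so that $G=|e\cdot\nabla_uV_1|\not\equiv0$. The continuous function $G$ vanishes wherever $V_1(x,\cdot)$ is maximal, so it is not constant. By periodic averaging, $\Var_{\mu_0}G(x,x/\eps)$ converges to the variance of $G$ under the product of $\mu_0$ and the uniform law on $Y$. This limit is positive. Moreover, $\eps|e\cdot\nabla V|-G(x,x/\eps)\to0$ in $L^2(\mu_0)$. Thus $\tau\gtrsim1/\eps$, while $s\asymp1$.
\end{proof}

\subsection{Averaging over the fast scale}

From now on $V=V_0+W(\cdot/\eps)$. Setting $\zeta=(y-x)/\sigma+hp(x)/2$, we have
\begin{equation}\label{e:zeta}
\xi=\zeta+\tfrac\sigma2\nabla V_0(x),\qquad
\xi'=-\zeta+\tfrac h2\big(p(x)+p(y)\big)+\tfrac\sigma2\nabla V_0(y).
\end{equation}
If $x$ is uniform on any translate of $\eps Y$, then $p(x)$ has the law of $P$. Disjoint translates of $\eps Y$ fill a fixed fraction of any ball $B$ of radius at least $2\eps\diam Y$. For such a ball and any $G\geq0$,
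\begin{equation}\label{e:ball}
\int_BG(p(x))\,dx\gtrsim|B|\,\E G(P).
\end{equation}
The next lemma is the corresponding upper bound for accepted moves.

\begin{lem}\label{l:avg}
Let $\omega=1+|x|+|y|+|\xi|+|\xi'|$. For $N\geq0$, Borel $G\geq0$ and $\eps\leq\sigma\leq1$,
\[
\iint\omega^NG(p(x),p(y))\,J\,dx\,dy\lesssim\E\big[G(P,P')\jb{hS}^{-N}\jb{\sigma hP}^{-N}\big].
\]
For $\sigma>1$, the bound holds with the right side evaluated at $\sigma=1$, $h=1/\eps$.
\end{lem}

\begin{proof}
Bounding the minimum in $J$ by a geometric mean and using (H0), we get $J\lesssim\sigma^{-n}e^{-c\omega}$. Let $\eps\leq\sigma\leq1$. By \eqref{e:zeta}, the vectors $\zeta$, $h(p(x)+p(y))$ and $\sigma hp(x)=2\sigma\zeta-2(y-x)$ are all $O(\omega^{1+\delta})$. Therefore
\[
\omega^NJ\lesssim\sigma^{-n}\jb{x}^{-n-1}\jb{\zeta}^{-n-1}\jb{h(p(x)+p(y))}^{-N}\jb{\sigma hp(x)}^{-N}.
\]
Write $x=\eps(\lambda+u)$ and $y=\eps(\lambda'+u')$, with $\lambda,\lambda'\in\Lambda$ and $u,u'\in Y$. The values $p(x),p(y)$ depend only on $u,u'$, and $\zeta-\lambda'/h$ does not depend on $\lambda'$. Since $h\geq1$, uniformly in $b\in\R^n$,
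\[
\sum_{\lambda'}h^{-n}\jb{\lambda'/h+b}^{-n-1}\lesssim1,\qquad
\sum_\lambda\eps^n\jb{\eps\lambda+b}^{-n-1}\lesssim1.
\]
As $\sigma^{-n}dx\,dy=\eps^nh^{-n}du\,du'$, summing over $\lambda'$ and then over $\lambda$ proves the claim.

For $\sigma>1$, we have $p(x)/\eps=2\xi/\sigma-2(y-x)/\sigma^2-\nabla V_0(x)=O(\omega^{1+\delta})$, and likewise for $p(y)/\eps$. Hence
\[
\omega^NJ\lesssim\jb{x}^{-n-1}\jb{y}^{-n-1}\jb{(p(x)+p(y))/\eps}^{-N}\jb{p(x)/\eps}^{-N},
\]
and we sum in the same way.
\end{proof}

Suppose $\eps\leq\sigma\leq\sqrt\eps$ and $N\geq2$. Test the gap with $e\cdot m$, using \eqref{e:ident}, \eqref{e:varm} and the lemma with $G=1$. Splitting over the events $j-1\leq h|S|<j$ gives
\begin{equation}\label{e:mid}
\Gap(\sigma)\lesssim\sigma^2\,\E\jb{hS}^{-N},\qquad
\E\jb{hS}^{-N}\leq\sum_{j\geq1}j^{-N}a(h/j).
\end{equation}
For cosine roughness these quantities can be computed.

\begin{lem}\label{l:cos}
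Let $W$ be given by \eqref{e:cos}, and set $b_i=|A_i|/\ell_i$ and $r=\frac12\min_ib_i$. Then $P$ has a density, which is bounded away from zero on $\prod_i(-b_i,b_i)$ and bounded above on the ball of radius $r$ about the origin. For $h\geq1$ and $N\geq n+2$,
\[
a(h)\asymp h^{-n}\log^n(2h),\qquad \E\jb{hS}^{-N}\lesssim a(h).
\]
\end{lem}

\begin{proof}
See Appendix~\ref{a:cos}.
\end{proof}

\subsection{The optimal gap for cosine roughness}

\begin{thm}\label{t:cos}
Assume (H0) and \eqref{e:cos}. For every $N$,
\begin{equation}\label{e:cosgap}
\Gap(\sigma)\lesssim
\begin{cases}
\sigma^2,&\sigma\leq\eps,\\
h^{-n}\min\{\sigma^2\log^n(2h),\,h^{-2}\},&\eps\leq\sigma\leq\sqrt\eps,\\
\eps^{1+n/2}\big(\eps/(\sigma\wedge1)^2\big)^N,&\sigma\geq\sqrt\eps.
\end{cases}
\end{equation}
Consequently,
\begin{equation}\label{e:cossup}
\sup_{\sigma>0}\Gap(\sigma)\lesssim
\begin{cases}
\eps^{3/2}L^{3/4},&n=1,\\
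\eps^2L^2,&n=2,\\
\eps^2,&n\geq3.
\end{cases}
\end{equation}
If (H1) holds, then \eqref{e:cossup} holds with $\asymp$ in place of $\lesssim$.
\end{thm}

Two remarks precede the proof.
\begin{enumerate}[(i)]
\item For $\sigma=\eps^\alpha$ with $\alpha<1/2$, the gap decays faster than every power of $\eps$. This range contains the one in which \cite{PS} obtained a polynomial bound.
\item Lower bounds require more than (H0), because MALA can fail to be geometrically ergodic when the potential grows faster than quadratically \cite{RT}.
\end{enumerate}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{t:cos}]
The first line of \eqref{e:cosgap} is contained in Corollary~\ref{c:general}. The first entry of the minimum follows from \eqref{e:mid} and Lemma~\ref{l:cos}.

For the remaining bounds, fix a Lipschitz function $\psi\not\equiv0$ supported in $[r/2,r]$, and let $f(x)=\psi(|p(x)|)$. Applying \eqref{e:ball} on the unit ball gives $\Var_\mu f\gtrsim\Var\psi(|P|)>0$. Also $|f(y)-f(x)|\lesssim|p(x)+p(y)|$, and the left side vanishes unless $|p(x)|$ or $|p(y)|$ lies in $[r/2,r]$. Take $N>n+2$. By the symmetry of $J$ and Lemma~\ref{l:avg}, for $\eps\leq\sigma\leq1$,
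\[
\cE(f)\lesssim\jb{\sigma h}^{-N}\,\E\big[|S|^2\jb{hS}^{-N}1_{\{|P|\leq r\}}\big]\lesssim\jb{\sigma^2/\eps}^{-N}h^{-n-2}.
\]
In the last step we conditioned on $P'$ and used the bound on the density of $P$. For $\sigma>1$ we get the same bound as for $\sigma=1$. This proves \eqref{e:cosgap}.

The first and third lines of \eqref{e:cosgap} are within the bound \eqref{e:cossup}. For $n\geq2$, so is $\eps^2h^{2-n}\log^n(2h)$, the first entry of the second line. For $n=1$, use
\[
\min\{\eps^2hL,h^{-3}\}\leq(\eps^2hL)^{3/4}(h^{-3})^{1/4}=\eps^{3/2}L^{3/4}.\qedhere
\]
\end{proof}

\subsection{The optimal gap under quadratic confinement}\label{s:quad}

\begin{thm}\label{t:quad}
Assume (H2), and let $W$ be any nonconstant periodic $C^2$ function. There are $c,\kappa>0$ such that
\begin{align}
\Gap(\sigma)&\lesssim\min\{\eps^2D(h),\,e^{-ch^2}\}&&\text{for all }\sigma>0,\label{e:quadup}\\
\Gap(\sigma)&\gtrsim\sigma^2a(h)&&\text{for }1\leq h\leq\kappa\sqrt L.\label{e:quadlow}
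\end{align}
Consequently,
\begin{equation}\label{e:quadsup}
\sup_{\sigma>0}\Gap(\sigma)\asymp\eps^2D(\sqrt L).
\end{equation}
\end{thm}

We first record what \eqref{e:quadsup} says in some cases.
\begin{enumerate}[(i)]
\item The order of the optimized gap always lies between $\eps^2$ and $\eps^2L$. It is $\eps^2$ exactly when $\P(|S|\leq t)=O(t^2)$ as $t\to0$. It is $\eps^2L$ if $W$ is constant on an open set.
\item For \eqref{e:cos}, and in particular for the rough harmonic potential simulated in \cite{PS}, Lemma~\ref{l:cos} gives
\[
\sup_{\sigma>0}\Gap(\sigma)\asymp
\begin{cases}
\eps^2\sqrt L\,\log L,&n=1,\\
\eps^2(\log L)^2,&n=2,\\
\eps^2,&n\geq3.
\end{cases}
\]
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{t:quad}]
The bound \eqref{e:quadlow} is proved in Section~\ref{s:lowquad}. Here we prove \eqref{e:quadup} and deduce \eqref{e:quadsup}.

For the exponential bound we may assume $h\geq1$. We look for states at which the roughness drives the proposal steeply uphill in $V_0$. Fix a value $p_*\neq0$ of $\nabla W$. By strong convexity, there is an $x_0$ with $\eps\nabla U(x_0)=-p_*/2$, and $|x_0|\asymp1/\eps$. Choose $x_*$ within $O(\eps)$ of $x_0$ with $p(x_*)=p_*$. On the ball $B$ of radius $\eps^2$ about $x_*$,
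\[
\eps\nabla U(x)=-p_*/2+O(\eps),\qquad \eps\nabla V(x)=p_*/2+O(\eps).
\]
Let $x\in B$ and $|\xi|\leq h|p_*|/8$. Since $U$ is convex and $V-U$ is bounded,
\begin{align*}
V(y)-V(x)+C&\geq\nabla U(x)\cdot\big(\sigma\xi-\tfrac{\sigma^2}{2}\nabla V(x)\big)\\
&\geq h^2|p_*|^2\big(-\tfrac1{16}+\tfrac18-O(\eps)\big)\geq h^2|p_*|^2/32.
\end{align*}
These $y$ fill a set of volume $O((\sigma h)^n)$, and on it we use $J\leq\sigma^{-n}\rho(y)$. Elsewhere we use $J\leq\rho(x)q(x,y)$. Then
\[
\frac1{\rho(x)}\int J(x,y)\,dy\lesssim h^ne^{-h^2|p_*|^2/32}+\int_{|\xi|>h|p_*|/8}\varphi(\xi)\,d\xi\lesssim e^{-ch^2}.
\]
Thus $\cE(1_B)\lesssim\mu(B)e^{-ch^2}$. As $\mu(B)\leq1/2$, we obtain $\Gap(\sigma)\lesssim e^{-ch^2}$.

Next, $\nabla W$ is Lipschitz and has a zero. Restricting both sample points to a neighborhood of that zero gives
\begin{equation}\label{e:alow}
a(h)\gtrsim h^{-2n},\qquad h\geq1.
\end{equation}
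For $h\leq1$, Corollary~\ref{c:general} gives $\Gap(\sigma)\lesssim\sigma^2\leq\eps^2D(h)/a(1)$. For $1\leq h\leq\eps^{-1/2}$, use \eqref{e:mid} with $N=4$ and $h^2a(h/j)\leq j^2D(h)$. For larger $h$, we have $e^{-ch^2}\lesssim\eps^2\lesssim\eps^2D(h)$. This proves \eqref{e:quadup}.

Because $a$ is nonincreasing, $D(H)\leq D(tH)\leq t^2D(H)$ for $t\geq1$. The upper bound in \eqref{e:quadsup} follows from \eqref{e:quadup} on splitting at $h=\sqrt{2L/c}$. Optimizing \eqref{e:quadlow} gives $\sup_\sigma\Gap(\sigma)\gtrsim\eps^2D(\kappa\sqrt L)\gtrsim\eps^2D(\sqrt L)$. Here the values $t<1$ in \eqref{e:a} can be ignored, since they contribute at most $1\lesssim a(1)$.
\end{proof}

\subsection{Scaling of the mean squared displacement}

\begin{thm}\label{t:msd}
Assume (H0) and \eqref{e:cos}. Then
\begin{equation}\label{e:msd}
\begin{aligned}
\MSD(\sigma)&\asymp\sigma^2&&\text{for }\sigma\leq\eps,\\
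\MSD(\sigma)&\asymp\eps^2h^{4-n}\log^n(2h)&&\text{for }\eps\leq\sigma\leq\sqrt\eps,\\
\MSD(\sigma)&\lesssim\big(\eps L/(\sigma\wedge1)\big)^n&&\text{for }\sigma\geq\sqrt\eps.
\end{aligned}
\end{equation}
Hence $\sup_\sigma\MSD(\sigma)$ has order $\eps^{n/2}L^n$ if $n\leq4$, and order $\eps^2$ if $n\geq5$. If $\sigma_\eps$ achieves a fixed positive fraction of the supremum, then $\sigma_\eps\asymp\sqrt\eps$ for $n\leq3$, and $\sigma_\eps\asymp\eps$ for $n\geq5$.
\end{thm}

The theorem has the following consequences.
\begin{enumerate}[(i)]
\item It covers both the harmonic and the double well examples of \cite{PS}, and it confirms both step size scalings reported there. In one dimension the peak value has order $\sqrt\eps\,L$. This exceeds the order $\eps$ suggested by the Gaussian model in \cite[Section~2.4]{PS}.
\item For $n\leq3$ under (H2), the step size that maximizes the MSD has gap $O(e^{-c/\eps})$, by \eqref{e:quadup}. The choice $\sigma=\eps$ has gap of order $\eps^2$.
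\item The MSD of a mixture of kernels is the average of their MSDs. The bound on $\sup_\sigma\MSD(\sigma)$ therefore also bounds the MSD and the gap of any state independent mixture of MALA kernels, such as the one in \cite{Qin}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{t:msd}]
For $\sigma\leq\eps$, dropping the acceptance probability gives
\[
\MSD(\sigma)\leq n\sigma^2+\tfrac{\sigma^4}{4}\textstyle\int|\nabla V|^2d\mu\lesssim\sigma^2.
\]
For $\eps\leq\sigma\leq1$, we have $|y-x|=\sigma|\zeta-hp(x)/2|\lesssim\sigma h\,\omega^{1+\delta}$. For every $\sigma$, we have $|y-x|\leq\omega$. Lemmas~\ref{l:avg} and~\ref{l:cos} then give $\MSD(\sigma)\lesssim\min\{\sigma^2h^2,1\}\,a(h)$ for $\eps\leq\sigma\leq1$, and $\MSD(\sigma)\lesssim a(1/\eps)$ for $\sigma>1$. These are the upper bounds in \eqref{e:msd}.

For the lower bounds, let $h_0$ be a large constant. If $h\leq h_0$, then $\xi,\xi'=O(1)$ on the set $\{|x|\leq1,\ |y-x|\leq\sigma\}$. So $J\gtrsim\sigma^{-n}$ there, and $\MSD(\sigma)\gtrsim\sigma^2$. If $h_0\leq h\leq\eps^{-1/2}$, consider the pairs with
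\[
|x|\leq1,\qquad |p(x)|\geq r,\qquad |\zeta|\leq2\diam Y,\qquad |p(x)+p(y)|\leq1/h.
\]
For $h_0$ large they satisfy $|y-x|\asymp\sigma h\leq1$. By \eqref{e:zeta}, we again have $\xi,\xi'=O(1)$ and $J\gtrsim\sigma^{-n}$. For fixed $x$, the condition on $\zeta$ describes a ball of radius $2\sigma\diam Y$. Applying \eqref{e:ball} in $y$ and then in $x$,
\[
\MSD(\sigma)\gtrsim\sigma^2h^2\,\P(|S|\leq1/h,\ |P|\geq r)\geq\sigma^2h^2\big(a(h)-Ch^{-n}\big)\gtrsim\sigma^2h^2a(h).
\]
The last two steps use Lemma~\ref{l:cos} and the size of $h_0$. This proves \eqref{e:msd}.

The order of the supremum follows by maximizing \eqref{e:msd}. For $n\leq3$, the ratio of $\MSD(\sigma)$ to the supremum is $O((\sigma/\sqrt\eps)^{1/2})$ when $\sigma\leq\sqrt\eps$, and $O(\sqrt\eps/(\sigma\wedge1))$ otherwise. For $n\geq5$, the ratios in the three regimes are $O(h^2)$, $O(h^{4-n}\log^n(2h))$ and $O(\eps^{n/2-2}L^n)$. This locates $\sigma_\eps$.
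\end{proof}

\section{Matching lower bounds}\label{s:lower}

Bounded functions are dense in $L^2(\mu)$, so we fix a bounded $f$ and estimate its variance by $\cE(f)$. The path argument in Section~\ref{s:lowlip} is the standard one \cite{DS}. The combination of a local inequality with a tail estimate in Section~\ref{s:lowquad} is in the spirit of \cite{BBCG}.

\subsection{Transport on the large scale}

We work in one of two settings.
\begin{itemize}
\item Under (H1), let $1\leq h\leq\eps^{-1/2}$ and $\Omega=\R^n$.
\item Under (H2), let $1\leq h\leq\sqrt L$, and let $\Omega$ be a parallelepiped made of the blocks defined next, with $\{|x|\leq\eps^{-1/2}\}\subset\Omega\subset\{|x|\leq C\eps^{-1/2}\}$.
\end{itemize}
Put $M=\lceil h\rceil$ and $Q=M\eps Y$. The blocks are $Q_z=z+Q$, for $z\in M\eps\Lambda$. They have diameter of order $\sigma$. Let $\cZ=\{z:Q_z\subset\Omega\}$ and $\nu_z=\mu_0(Q_z)$, and let $\cN(z)$ be the set of vertices of $Q_z$, which includes $z$. In both settings, for $z\in\cZ$,
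\begin{equation}\label{e:flat}
\sigma h|\nabla V_0(x)|\lesssim1\quad\text{and}\quad\rho(x)\asymp\rho_0(x)\asymp\nu_z/|Q|\qquad\text{whenever }|x-z|\lesssim\sigma h.
\end{equation}

We sort states by their gradient and their midpoint. Choose $b_i>0$ with $|\partial_iW|\leq b_i$, as in Lemma~\ref{l:cos} in the cosine case. Partition $\prod_i[-b_i,b_i]$ into a grid of equal boxes $I_k$, $k\in\{-M,\dots,M\}^n$, with centers $c_k=(2b_ik_i/(2M+1))_i$. Let $w_k=\P(P\in I_k)$, and discard the indices with $w_k=0$. Write $k\sim l$ if $|k+l|_\infty\leq K_0$. We fix the constant $K_0\geq1$ so large that any two boxes containing points $u,v$ with $|u+v|\leq1/h$ are related. Then
\[
\bar a:=\sum_{k\sim l}w_kw_l\in[a(h),1],
\]
where the sum is over ordered pairs. The sets
\[
C_{k,z}=\{x\in Q_z+\tfrac14\sigma hc_k:\ p(x)\in I_k\}
\]
partition $\R^n$ up to a null set. Any translate of $Q$ is a union of $M^n$ translates of $\eps Y$, so $|C_{k,z}|=w_k|Q|$. Let $F_{k,z}$ and $v_{k,z}$ be the mean and variance of $f$ under the uniform law on $C_{k,z}$, and set
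\[
F_z=\frac1{\bar a}\sum_{k\sim l}w_kw_lF_{k,z}.
\]

\begin{lem}\label{l:transport}
In either setting,
\begin{equation}\label{e:key}
\sum_{z\in\cZ}\nu_z\sum_{z'\in\cN(z)}\sum_{k\sim l}w_kw_l\big(v_{k,z'}+|F_{k,z'}-F_{l,z}|^2\big)\lesssim\cE(f),
\end{equation}
and there is a number $\bar f$ such that
\begin{equation}\label{e:macro}
\sum_{z\in\cZ}\nu_z|F_z-\bar f|^2\lesssim\frac{\cE(f)}{\sigma^2a(h)}.
\end{equation}
\end{lem}

\begin{proof}
Let $x\in C_{k,z'}$ and $y\in C_{l,z}$, with $k\sim l$ and $z'\in\cN(z)$. Each of $c_k+c_l$, $p(x)-c_k$ and $p(y)-c_l$ is $O(1/h)$. Hence $h(p(x)+p(y))=O(1)$ and
\[
y-x=\tfrac14\sigma h(c_l-c_k)+O(\sigma)=-\tfrac12\sigma hp(x)+O(\sigma),
\]
so that $\zeta=O(1)$. By \eqref{e:zeta} and \eqref{e:flat}, $\xi,\xi'=O(1)$ and $J(x,y)\gtrsim\nu_z/|Q|^2$. The average of $|f(x)-f(y)|^2$ over $C_{k,z'}\times C_{l,z}$ is $v_{k,z'}+v_{l,z}+|F_{k,z'}-F_{l,z}|^2$. These product sets are disjoint and have volume $w_kw_l|Q|^2$. Summing gives \eqref{e:key}.

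By Jensen's inequality,
\[
|F_{z'}-F_z|^2\leq\frac2{\bar a}\sum_{k\sim l}w_kw_l\big(|F_{k,z'}-F_{l,z}|^2+|F_{k,z}-F_{l,z}|^2\big).
\]
With $d_z^2=\sum_{z'\in\cN(z)}|F_{z'}-F_z|^2$, \eqref{e:key} therefore yields $\sum_{z\in\cZ}\nu_zd_z^2\lesssim\cE(f)/a(h)$. Let $\tilde F$ be the multilinear interpolant of $(F_z)$ in lattice coordinates. On $Q_z$ it satisfies $|\tilde F-F_z|+\sigma|\nabla\tilde F|\lesssim d_z$.

The restriction of $\mu_0$ to $\Omega$ satisfies a Poincar\'e inequality with a constant independent of $\eps$ and $\sigma$. Under (H1) this is assumed. Under (H2), the Brascamp--Lieb inequality \cite{BL} gives the constant $1/c$ for $e^{-U}$ on every convex set, and the bounded perturbation $V_0-U$ changes it by a fixed factor \cite{HS}. Applying the inequality to $\tilde F$ proves \eqref{e:macro}.
\end{proof}

It remains to control the variation of $f$ on small scales and, under (H2), outside $\Omega$.

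\subsection{Confinement with bounded gradient}\label{s:lowlip}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:cos}]
Assume (H1) and \eqref{e:cos}. By Lemma~\ref{l:cos}, $w_k\gtrsim h^{-n}$ for all $k\in\{-M,\dots,M\}^n$. Keeping only $z'=z$ and $l=-k$ in \eqref{e:key} gives
\[
\sum_{z,k}\nu_zw_kv_{k,z}\lesssim h^n\cE(f).
\]
If $|k-k'|_\infty\leq1$, then $k\sim-k\sim k'$. Any two indices are thus joined by a path of $O(h)$ distinct edges of the relation $\sim$. Since $F_z$ is a convex combination of the $F_{k,z}$, the Cauchy--Schwarz inequality along such paths gives
\[
\max_j|F_{j,z}-F_z|^2\lesssim h\sum_{k\sim l}|F_{k,z}-F_{l,z}|^2\lesssim h^{2n+1}\sum_{k\sim l}w_kw_l|F_{k,z}-F_{l,z}|^2.
\]
Combining these bounds with \eqref{e:flat}, \eqref{e:key} and \eqref{e:macro},
\begin{align*}
\Var_\mu f&\lesssim\sum_{z,k}\nu_zw_k\big(v_{k,z}+|F_{k,z}-F_z|^2+|F_z-\bar f|^2\big)\\
&\lesssim\Big(h^{2n+1}+\frac1{\sigma^2a(h)}\Big)\cE(f).
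\end{align*}
Therefore
\[
\Gap(\sigma)\gtrsim\min\{\eps^2h^{2-n}\log^n(2h),\,h^{-2n-1}\},\qquad 1\leq h\leq\eps^{-1/2}.
\]
The rates in \eqref{e:cossup} are obtained with $h=\eps^{-1/2}L^{-1/4}$ for $n=1$, with $h=\eps^{-1/3}$ for $n=2$, and with $h=1$ for $n\geq3$.
\end{proof}

\subsection{Quadratic confinement}\label{s:lowquad}

In this subsection $\Theta$ denotes a factor $e^{Ch^2}$, where $C$ may increase from line to line. Since $h\geq1$, it absorbs constants, powers of $h$ and, by \eqref{e:alow}, the factor $1/\bar a$.

\begin{lem}\label{l:far}
Assume (H2). There is a constant $K\geq1$ such that, for $1\leq h\leq\sqrt L$ and all bounded $f$,
\[
\int_{|x|>K/\eps}f^2d\mu_0\leq\Theta\,\cE(f)+\frac14\int f^2d\mu_0.
\]
\end{lem}

\begin{proof}
See Appendix~\ref{a:far}.
\end{proof}

\begin{proof}[Proof of \eqref{e:quadlow}]
Subtracting a constant from $f$, we may take $\bar f=0$ in \eqref{e:macro}. Let $B=\{|x|\leq K/\eps\}$.

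\emph{Step 1: smoothing.} If $x\in B$ and $|y-x|\leq\eps$, then $|\xi|+|\xi'|\lesssim h$ and $\rho(y)\asymp\rho_0(x)$. Hence $J(x,y)\geq\Theta^{-1}\eps^{-n}\rho_0(x)$. Let $g$ be the convolution of $f$ with a standard mollifier supported in the ball of radius $\eps$. Then
\[
|f(x)-g(x)|^2+\eps^2|\nabla g(x)|^2\lesssim\eps^{-n}\int_{|y-x|\leq\eps}|f(y)-f(x)|^2dy,
\]
and so
\begin{equation}\label{e:smooth}
\int_B\big(|f-g|^2+\eps^2|\nabla g|^2\big)d\mu_0\leq\Theta\,\cE(f).
\end{equation}

\emph{Step 2: the set $\Omega$.} For $z\in\cZ$, let $B_z\subset B$ be a ball about $z$ of radius $C\sigma h$ containing $Q_z$ and every $C_{k,z}$. Let $g_z$ be the mean of $g$ over $B_z$. The number $F_z$ is the integral of $f$ against the probability density
\[
\frac1{\bar a|Q|}\sum_{k\sim l}w_l1_{C_{k,z}}\leq\frac{1_{B_z}}{\bar a|Q|}.
\]
By Jensen's inequality, $|Q|\,|F_z-g_z|^2\leq\bar a^{-1}\int_{B_z}|f-g_z|^2dx$. The Poincar\'e inequality on a ball then gives
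\[
\int_{Q_z}|f-F_z|^2dx\lesssim\frac1{\bar a}\int_{B_z}|f-g_z|^2dx\lesssim\frac1{\bar a}\int_{B_z}\big(|f-g|^2+\eps^2h^4|\nabla g|^2\big)dx.
\]
Each point lies in $O(h^n)$ of the balls $B_z$. Multiply by $\nu_z/|Q|$, sum over $z$, and use \eqref{e:flat}, \eqref{e:smooth} and \eqref{e:macro}. The result is
\begin{equation}\label{e:bulk}
\int_\Omega f^2d\mu_0\lesssim\Big(\Theta+\frac1{\sigma^2a(h)}\Big)\cE(f).
\end{equation}

\emph{Step 3: the set $B\setminus\Omega$.} The vector field $g^2\rho_0\,x$ has nonnegative flux through $\partial B$. By the divergence theorem,
\[
\int_Bg^2(x\cdot\nabla V_0-n)\,d\mu_0\leq2\int_Bg\,x\cdot\nabla g\,d\mu_0.
\]
Hypothesis (H2) gives $x\cdot\nabla V_0\geq c|x|^2-C$. By Young's inequality,
\[
\int_B|x|^2g^2d\mu_0\lesssim\int_B(g^2+|\nabla g|^2)\,d\mu_0.
\]
Outside $\Omega$ we have $|x|^2\geq1/\eps$. Together with \eqref{e:smooth}, this yields
\begin{equation}\label{e:shell}
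\int_{B\setminus\Omega}f^2d\mu_0\lesssim\eps^{-1}\Theta\,\cE(f)+\eps\int f^2d\mu_0.
\end{equation}

\emph{Step 4: conclusion.} Add \eqref{e:bulk}, \eqref{e:shell} and the bound of Lemma~\ref{l:far}. For small $\eps$, the multiples of $\int f^2d\mu_0$ on the right can be absorbed on the left. Thus
\[
\Var_\mu f\lesssim\int f^2d\mu_0\lesssim\Big(\frac{e^{Ch^2}}{\eps}+\frac1{\sigma^2a(h)}\Big)\cE(f),\qquad1\leq h\leq\sqrt L.
\]
Choose $\kappa\in(0,1]$ with $C\kappa^2\leq1/2$. For $h\leq\kappa\sqrt L$,
\[
e^{Ch^2}/\eps\leq\eps^{-3/2}\leq(\eps^2L)^{-1}\leq(\sigma^2a(h))^{-1},
\]
and \eqref{e:quadlow} follows.
\end{proof}

\section{Discussion}\label{s:disc}

For cosine roughness and $\eps\ll\sigma\leq\sqrt\eps$, the results fit one picture. An accepted move must land where the gradient is almost opposite to its initial value, which happens with probability of order $a(h)$. The move has length of order $\sigma h$, so the MSD has order $\eps^2h^4a(h)$. The next accepted move nearly undoes it, and the midpoint advances only by $\sigma$. The rate of transport is therefore $\eps^2h^2a(h)$. Since $a(h)$ is $h^{-n}$ up to logarithms, the critical dimension is four for the MSD and two for the gap.

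The gap is a worst case quantity. The exponential bound in \eqref{e:quadup} comes from states at distance of order $1/\eps$, which a stationary chain rarely visits. These states account for the difference between (H1) and (H2) in dimensions one and two. The bounds of Theorem~\ref{t:cos}, by contrast, come from observables that vary in the bulk of $\mu$.

Several questions remain. We have not tracked the dependence of the constants on $n$, or identified the limiting constants. For general locally periodic roughness we prove only the bound $O(\eps)$, which we do not expect to be sharp. Finally, \cite{PS} conjectured a similar degradation for Hamiltonian Monte Carlo. The identities \eqref{e:ident} concern a single leapfrog step, and our arguments do not address longer trajectories.

\appendix

\section{Details of the computation for cosine roughness}\label{a:cos}

We prove Lemma~\ref{l:cos}. The coordinates $P_i$ are independent, with densities $\pi^{-1}(b_i^2-u^2)^{-1/2}$ on $(-b_i,b_i)$. This gives the two bounds on the density.

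Fix $t>0$ and a coordinate $i$. Divide $[-b_i,b_i]$ into $2M+1$ equal intervals, indexed by $|k|\leq M$. Here $M\asymp h$ is chosen so that their length is at most $t/h$. Integrating the density, the $k$th interval has probability
\[
\gamma_k=\gamma_{-k}\asymp\big(M(M+1-|k|)\big)^{-1/2}.
\]
Let $k$ and $l$ index the intervals containing $P_i$ and $P_i'$. The event $\{|S_i|\leq t/h\}$ contains $\{k+l=0\}$ and is contained in $\{|k+l|\leq C\}$. Using $2\gamma_k\gamma_l\leq\gamma_k^2+\gamma_l^2$ for the upper bound,
\[
\P(|S_i|\leq t/h)\asymp\sum_k\gamma_k^2\asymp\frac{\log(2h)}{h}.
\]
Taking $t=1$ and $t=n^{-1/2}$, and using independence, we get $a(h)\asymp h^{-n}\log^n(2h)$.

It follows that $a(h/j)\lesssim j^na(h)$ for $1\leq j\leq h$. The same holds for $j>h$, because then $a(h/j)\leq1\leq(j/h)^n$. The series in \eqref{e:mid} now gives $\E\jb{hS}^{-N}\lesssim a(h)$ for $N\geq n+2$. \qed

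\section{Details of the far field estimate}\label{a:far}

We prove Lemma~\ref{l:far}. The constants below do not depend on $K\geq1$, which is chosen at the end. Note that $\eps\leq\sigma\leq\eps\sqrt L$, so $\sigma$ is small. For $|x|>K/\eps$, define
\[
G_x=\big\{y:\ |y-x+\tfrac{\sigma^2}{2}\nabla V_0(x)|\leq2\eps\diam Y,\quad\nabla V_0(x)\cdot p(y)\leq0\big\}.
\]
If $y\in G_x$, then $|y|\geq|x|/2$, so $V_0=U$ near both $x$ and $y$.

\emph{The set $G_x$ has volume $\gtrsim\eps^n$.} By \eqref{e:ball}, it suffices to bound $\P(e\cdot P\leq0)$ from below, uniformly in $e\in\R^n$. Project $e$ onto the span of the support of $P$. If the projection vanishes, the probability is one. Otherwise we may assume that $e$ is a unit vector in this span. By compactness $\E|e\cdot P|\geq c$, and by periodicity $\E P=0$. Hence
\[
c/2\leq\E(e\cdot P)_-\leq\|\nabla W\|_\infty\,\P(e\cdot P\leq0).
\]

\emph{A lower bound on $J$.} Let $y\in G_x$. Then $|\xi|\lesssim h$, so $\rho(x)q(x,y)\geq\Theta^{-1}\eps^{-n}\rho_0(x)$. For the reverse move, put
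\[
\eta=\frac{y-x}{\sigma}+\frac\sigma2\nabla V(y)=\xi+\frac\sigma2\big(\nabla V(y)-\nabla V(x)\big).
\]
Since $|\eta|^2-|\xi'|^2=2\nabla V(y)\cdot(y-x)$, we have
\[
\rho(y)q(y,x)=\rho(x)\,\sigma^{-n}\varphi(\eta)\,e^{\Delta},\qquad\Delta=V(x)-V(y)-\nabla V(y)\cdot(x-y).
\]
By strong convexity, $U$ contributes at least $c|x-y|^2$ to $\Delta$. By the definition of $G_x$, the roughness contributes
\[
W(x/\eps)-W(y/\eps)-\frac{p(y)\cdot(x-y)}{\eps}=-\frac{\sigma^2}{2\eps}\,p(y)\cdot\nabla V_0(x)+O(1)\geq-C.
\]
Also $|\eta|^2\lesssim h^2+\sigma^2|x-y|^2$. As $\sigma$ is small, $\Delta-|\eta|^2/2\geq-Ch^2$. Both entries of the minimum in $J$ are now bounded below, and
\begin{equation}\label{e:farJ}
J(x,y)\geq\Theta^{-1}\rho_0(x)\,T(x,y),\qquad T(x,y):=1_{G_x}(y)/|G_x|.
\end{equation}

\emph{Moves into $G_x$ increase the density.} Let $t=\eps|\nabla V_0(x)|$, so that $t\geq cK$. For $y\in G_x$, the upper bound on $\nabla^2U$ gives
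\begin{align*}
V_0(y)-V_0(x)&\leq\nabla V_0(x)\cdot(y-x)+C|y-x|^2\\
&\leq-\tfrac{\sigma^2}{4}|\nabla V_0(x)|^2+Ct+1\leq-\tfrac14t^2+Ct+1.
\end{align*}
Hence $\rho_0(x)\leq\theta_K\rho_0(y)$, where $\theta_K$ is independent of $\eps$ and $\sigma$, and $\theta_K\to0$ as $K\to\infty$. The map $x\mapsto x-\frac{\sigma^2}{2}\nabla V_0(x)$ shrinks distances by at most a factor of two. So, for fixed $y$, the set $\{x:y\in G_x\}$ has volume $O(\eps^n)$. Taking $K$ large,
\begin{equation}\label{e:farT}
\int_{|x|>K/\eps}\rho_0(x)T(x,y)\,dx\leq C\theta_K\rho_0(y)\leq\tfrac18\rho_0(y).
\end{equation}

Finally, integrate $f(x)^2\leq2|f(x)-f(y)|^2+2f(y)^2$ against $\rho_0(x)T(x,y)\,dy\,dx$ over $|x|>K/\eps$. Bound the first term by \eqref{e:farJ} and the second by \eqref{e:farT}. This proves the lemma. \qed

\end{document}
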